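\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{tcolorbox}
\usepackage[hidelinks]{hyperref}

\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{definition}{\bf Definition}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{assumption}{\bf Assumption}
\newtheorem{problem}{\bf Problem}
\newtheorem{theorem}{\bf Theorem}

\begin{document}

\title{A short proof of weak state synchronization of homogeneous
  linear multi-agent systems with adaptive protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
  Stoorvogel, Saberi, Liu and Yeasmin showed that identical
  stabilizable linear agents which measure relative states can be
  weakly synchronized, over any fixed directed graph with nonnegative
  weights, with one adaptive gain per agent. We give a short, direct
  proof of this theorem. In the analysis, each gain is raised to a
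  fixed threshold, at the price of an input disturbance whose energy
  is bounded in advance. A single Lyapunov inequality then gives both
  bounded gains and convergence.
\end{abstract}

\section{Introduction}

The coupling gain needed to synchronize a multi-agent system (MAS)
usually depends on the Laplacian matrix of the network, which the
agents do not know. A natural remedy, going back to high-gain adaptive
stabilization \cite{byrnes-willems,ilchmann}, is to let the gain grow
with the energy of the measured error. Adaptive protocols of this kind
have been designed for directed graphs which have a spanning tree or
are strongly connected, see
\cite{li-wen-duan-ren,mei-ren-chen,lv-li-duan-chen}. Diagonal
adaptive gains acting through an H-matrix are studied in \cite{sun}.

Stoorvogel, Saberi, Liu and Yeasmin \cite{source} require no
connectivity at all. For identical stabilizable linear agents with
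relative state measurements, they prove that their protocol drives all
signals exchanged over the network to zero, on every fixed directed
graph with nonnegative weights. Their proof divides the agents into
those with bounded and those with unbounded gains. One Lyapunov
function gives a contradiction if some, but not all, gains are
unbounded. A second one gives a contradiction if all gains are
unbounded, and a third shows that bounded gains imply convergence. The
first step uses the diagonal stability theorem for M-matrices. The
second needs two further lemmas, one of which rests on a matrix
inversion identity. The same division of the agents is used in the
later work \cite{coherent} on bounded disturbances. We know of no
other proof of the theorem.

The proof in this paper starts from the observation that there is no
need to ask which gains become large. While a gain is below a given
threshold, the adaptation law itself limits the energy of the signal
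that this gain multiplies. We may therefore treat every gain as being
above its threshold from time zero, and regard the difference as a
square integrable disturbance. This removes the division of the agents
and both arguments by contradiction. What remains is one Lyapunov
inequality, valid from time zero, which also gives convergence.
Neither the M-matrix theorem nor the inversion identity is needed. The
argument covers all real initial gains and excludes finite escape
times.

Several ingredients are borrowed. From \cite{source} we keep the idea
of weighting agents by their inverse gains, the change of coordinates
by an invertible block of the Laplacian, and the treatment of upstream
agents first. The weighted mean used below is implicit in the matrix
$Q_\rho$ of that paper. Using the gain as integration variable is
classical \cite{byrnes-willems,ilchmann}. Lemma~\ref{lem-graph} is a
variant of known Laplacian inequalities, see
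\cite{mei-ren-chen,qu} and \cite[Lemmas 2 and 3]{lv-li-duan-chen},
and we prove it in full. Our contribution is the threshold argument
and the reduction to one inequality that it allows.

\section{Communication network and graph}

The network is a fixed directed graph on the nodes $1,\ldots,N$ with
weights $a_{ij}\geq 0$ and $a_{ii}=0$. There is an edge from $j$ to
$i$ when $a_{ij}>0$. The Laplacian $L=[\ell_{ij}]$ has entries
$\ell_{ii}=\sum_j a_{ij}$ and $\ell_{ij}=-a_{ij}$ for $j\neq i$. A
\emph{bicomponent} is a maximal strongly connected set of nodes,
possibly a single node. It is \emph{basic} if no edge enters it from
outside.

We use two textbook facts. First, the bicomponents can be ordered so
that every edge between two of them runs from the earlier to the later
one. Second, by the Perron--Frobenius theorem, the Laplacian of a
strongly connected graph has a left null vector with positive entries
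\cite[Chapter 4]{qu}. For the subgraph on a bicomponent $S$, this
gives numbers $h_i>0$ such that
\begin{equation}\label{balance}
  h_i\sum_{j\in S}a_{ij}=\sum_{j\in S}h_ja_{ji},\qquad i\in S.
\end{equation}
Let $k$ be the number of nodes of $S$. We multiply the $h_i$ by a
common factor so that
\begin{equation}\label{scale}
  h_ia_{ij}\geq 3k^3\quad\text{whenever } i\in S \text{ and } a_{ij}>0,
\end{equation}
whether or not $j$ belongs to $S$.

We write $M=[\ell_{ij}]_{i,j\in S}$ for the diagonal block of $L$
associated with $S$, and $|\cdot|$ for the Euclidean norm. For a
family of vectors $y=(y_i)_{i\in S}$ we set
$(My)_i=\sum_{j\in S}\ell_{ij}y_j$ and $|y|^2=\sum_{i\in S}|y_i|^2$.
Finally, $\|\cdot\|$ is the spectral norm and $s_+=\max\{s,0\}$.

\section{Weak synchronization of MAS}

The agents and their measurements are given by
\begin{equation}\label{agents}
  \dot{x}_i=Ax_i+Bu_i,\qquad \zeta_i=\sum_{j=1}^N\ell_{ij}x_j,
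\end{equation}
with $x_i\in\R^n$ and $u_i\in\R^m$ for $i=1,\ldots,N$.

\begin{definition}\label{def}
  A protocol achieves \emph{network stability} if, for every initial
  condition of the agents and the protocol, the closed-loop solution
  exists on $[0,\infty)$ and $\zeta_i(t)\to0$ as $t\to\infty$ for
  all $i$.
\end{definition}

The resulting behavior is called \emph{weak state synchronization} in
\cite{source}. The agents in each basic bicomponent synchronize, and
every other agent approaches a convex combination of the trajectories
of the basic bicomponents. If there is a directed spanning tree, this
is ordinary state synchronization. We refer to
\cite[Lemma 2]{source} for this interpretation, which plays no role in
our proof.

\section{Problem formulation}

There is only one hypothesis on the agent model.

\begin{assumption}\label{ass}
  $(A,B)$ is stabilizable.
\end{assumption}

The \emph{scale-free weak state synchronization} problem of
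\cite{source} can be stated as follows.

\begin{problem}\label{prob}
  Given only $A$ and $B$, construct a dynamic protocol which computes
  $u_i$ from $\zeta_i$ and achieves network stability for
  \eqref{agents}, for every $N$ and every graph on $N$ nodes.
\end{problem}

\section{Protocol and proof for homogeneous MAS}

We use the protocol of \cite{source} without change.

\begin{tcolorbox}[colback=white]
  \textbf{Step 1.} Take the solution $P>0$ of the Riccati equation
  \begin{equation}\label{riccati}
    A\T P+PA-PBB\T P+I=0,
  \end{equation}
  which exists by Assumption~\ref{ass}.

  \textbf{Step 2.} With $r_i=B\T P\zeta_i$, agent $i$ applies
  \begin{equation}\label{protocol}
    \dot{\rho}_i=|r_i|^2,\qquad u_i=-\rho_ir_i.
  \end{equation}
\end{tcolorbox}

The result to be proved is \cite[Theorem 1]{source}.

\begin{theorem}\label{thm}
  Under Assumption~\ref{ass}, protocol \eqref{protocol} solves
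  Problem~\ref{prob}. More precisely, for every $N$, every fixed
  directed graph with nonnegative weights, and all $x_i(0)\in\R^n$ and
  $\rho_i(0)\in\R$, the solution of \eqref{agents} and
  \eqref{protocol} exists on $[0,\infty)$, each $\rho_i$ is bounded,
  and each $\zeta_i$ tends to zero.
\end{theorem}

We first prove two lemmas about a single bicomponent $S$, with $k$,
$h_i$ and $M$ as in Section~II. The first concerns only the graph.

\begin{lemma}\label{lem-graph}
  Let $y=(y_i)_{i\in S}$ be a family of vectors. If $S$ is not basic,
  or if $0$ is a convex combination of the $y_i$, then
  \begin{equation}\label{coercive}
    2\sum_{i\in S}h_i\,y_i\T(My)_i\geq 3|y|^2.
  \end{equation}
  In particular, $M$ is invertible if $S$ is not basic.
\end{lemma}

\begin{IEEEproof}
  Set $y_j=0$ for $j\notin S$, so that
  $(My)_i=\sum_{j=1}^Na_{ij}(y_i-y_j)$. The left side of
  \eqref{coercive} then equals
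  \[
    \sum_{i\in S}\sum_{j=1}^N h_ia_{ij}
    \bigl(|y_i-y_j|^2+|y_i|^2-|y_j|^2\bigr).
  \]
  The contributions of $|y_i|^2-|y_j|^2$ with $j\in S$ add up to zero
  by \eqref{balance}, and those with $j\notin S$ are nonnegative. By
  \eqref{scale}, the sum is therefore at least $3k^3\delta^2$, where
  $\delta$ is the largest value of $|y_i-y_j|$ over the edges ending
  in $S$ (and $\delta=0$ if there are none).

  Following a path in $S$ gives $|y_i-y_j|\leq(k-1)\delta$ for all
  $i,j\in S$. If $0$ is a convex combination of the $y_j$, $j\in S$,
  this implies $|y_i|\leq(k-1)\delta$. If $S$ is not basic, an edge
  from outside ends at some $j\in S$, so $|y_j|\leq\delta$ and
  $|y_i|\leq k\delta$. In both cases $|y|^2\leq k^3\delta^2$.
\end{IEEEproof}

The second lemma passes boundedness of the gains down the network and
gives convergence at the same time.

\begin{lemma}\label{lem-main}
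  Consider a solution of \eqref{agents} and \eqref{protocol} on
  $[0,t_f)$, where $t_f\leq\infty$. Suppose that $\rho_j$ is bounded
  for each $j\notin S$ with an edge into $S$. Then $\rho_i$ is bounded
  for each $i\in S$. If $t_f=\infty$, then also $\zeta_i(t)\to0$ for
  each $i\in S$.
\end{lemma}

\begin{IEEEproof}
  Throughout, $i$ ranges over $S$, families such as $\zeta$, $r$ and
  $u$ are indexed by $S$, and $L_2$ means $L_2[0,t_f)$.

  \emph{Raising the gains.} Define
  \[
    \sigma_i=\max\{\rho_i,h_i\},\quad w_i=h_i/\sigma_i,\quad
    g_i=(\sigma_i-\rho_i)r_i.
  \]
  The weights $w_i$ are nonincreasing and lie in $(0,1]$. They are
  continuous and piecewise $C^1$ with at most one corner each, and
  derivatives below are taken away from these corners. We have
  $u_i=-\sigma_ir_i+g_i$. Since $\dot\rho_i=|r_i|^2$,
  \begin{equation}\label{deficit}
    \int_0^t|g_i|^2\,d\tau
    =\int_{\rho_i(0)}^{\rho_i(t)}(h_i-s)_+^2\,ds
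    \leq\tfrac13\bigl(h_i-\rho_i(0)\bigr)_+^3.
  \end{equation}
  Thus $g\in L_2$, whether or not the gains are bounded.

  \emph{Error coordinates.} We choose $e=(e_i)$ with $Me=\zeta$ and
  \begin{equation}\label{error}
    \dot e_i=Ae_i+B(d_i-\sigma_ir_i)+c,
  \end{equation}
  where $d\in L_2$, as follows.
  \begin{itemize}
  \item If $S$ is basic, let $\bar x=\sum_iw_ix_i/\sum_iw_i$ and
    $e_i=x_i-\bar x$, so that $\sum_iw_ie_i=0$. Since no edge enters
    $S$, the rows of $M$ sum to zero and $Me=\zeta$. Equation
    \eqref{error} holds with $d=g$ and $c=A\bar x-\dot{\bar x}$.
  \item If $S$ is not basic, let $e=M^{-1}\zeta$. We have
    $\dot\zeta_i=A\zeta_i+B((Mu)_i+v_i)$ with
    $v_i=\sum_{j\notin S}\ell_{ij}u_j$. Hence \eqref{error} holds with
    $d=g+M^{-1}v$ and $c=0$. The hypothesis gives $v\in L_2$, because
    $\int_0^t|u_j|^2\,d\tau=\frac13(\rho_j(t)^3-\rho_j(0)^3)$.
  \end{itemize}
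  In both cases $\sum_iw_ie_i\T Pc=0$. Put $y_i=B\T Pe_i$, so that
  $r=My$. Lemma~\ref{lem-graph} applies to $y$, since
  $\sum_iw_iy_i=0$ when $S$ is basic.

  \emph{The Lyapunov inequality.} Let
  \[
    V=\sum_iw_i\,e_i\T Pe_i,\qquad \eta=\|P\|^{-1}.
  \]
  From \eqref{riccati}, \eqref{error}, $\dot w_i\leq0$ and
  $w_i\sigma_i=h_i$ we get
  \[
    \dot V\leq\sum_iw_i\bigl(|y_i|^2-|e_i|^2+2y_i\T d_i\bigr)
    -2\sum_ih_i\,y_i\T(My)_i.
  \]
  Now $2y_i\T d_i\leq|y_i|^2+|d_i|^2$, $w_i\leq1$ and
  \eqref{coercive} give
  \begin{equation}\label{key}
    \dot V\leq-\eta V-|y|^2+|d|^2.
  \end{equation}
  Since $\sum_i\dot\rho_i=|My|^2$ and $V\geq0$, integration yields
  \begin{equation}\label{bound}
    \sum_i\bigl(\rho_i(t)-\rho_i(0)\bigr)
    \leq\|M\|^2\Bigl(V(0)+\int_0^{t_f}|d|^2\,d\tau\Bigr).
  \end{equation}
  So the nondecreasing functions $\rho_i$ are bounded, and the $w_i$
  are bounded away from zero. If $t_f=\infty$, then \eqref{key} also
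  gives
  \[
    V(t)\leq\mathrm{e}^{-\eta t}V(0)
    +\int_0^t\mathrm{e}^{-\eta(t-\tau)}|d(\tau)|^2\,d\tau,
  \]
  which tends to zero by dominated convergence. Hence $e\to0$ and
  $\zeta=Me\to0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm}]
  The closed-loop vector field is polynomial, so there is a unique
  maximal solution, defined on some interval $[0,t_f)$. Apply
  Lemma~\ref{lem-main} to the bicomponents in the order of Section~II.
  Edges enter a bicomponent only from earlier ones, so by induction
  all gains are bounded on $[0,t_f)$. The states $x_1,\ldots,x_N$ then
  solve a linear differential equation with bounded coefficients and
  cannot escape in finite time. Thus $t_f=\infty$, and
  Lemma~\ref{lem-main} gives $\zeta_i(t)\to0$ for all $i$.
\end{IEEEproof}

\section{Example}

The thresholds $h_i$ depend on the graph, but they occur only in the
analysis, and the actual gains need never reach them. Take two single
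integrators, so that $A=0$ and $B=P=1$, with $a_{12}=a_{21}=1$ and
zero initial gains. Then $\rho_1=\rho_2=\rho$, and $z=x_1-x_2$
satisfies
\[
  \dot z=-2\rho z,\qquad \dot\rho=z^2.
\]
The quantity $z^2+2\rho^2$ is constant and $z\to0$, so
$\rho(t)\to|z(0)|/\sqrt2$. Conditions \eqref{balance} and
\eqref{scale} hold with $h_1=h_2=24$. For large $|z(0)|$, the gains
pass this threshold and $g$ vanishes from then on. For small $|z(0)|$,
they stay below it forever. Estimate \eqref{deficit} covers both
situations, which is why the proof does not have to distinguish them.

\section{Conclusion}

We have given a direct proof that the adaptive protocol of
\cite{source} weakly synchronizes identical stabilizable linear agents
with relative state measurements over every fixed directed graph with
nonnegative weights. By \eqref{deficit}, a gain which is too small
amounts to a disturbance of finite energy. Bounded gains, global
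existence and network stability then all follow from inequality
\eqref{key}, applied to one bicomponent after another.

\end{document}
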